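# Finite-Sample-Based Dual Control with Gaussian Process Dynamics: Tight Worst-Case Bounds on the Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based model predictive control (MPC) certifies safety for Gaussian process dynamics by simulating $N$ sampled models under one shared input sequence. Such a plan cannot use what later measurements will reveal, and scenario trees that can do so usually grow exponentially with the horizon. We determine how many simulated trajectories this feedback costs, for Lipschitz dynamics with bounded process and sensor noise.

Let $r$ be the radius within which the best sample is guaranteed to predict the measurement. Consider any deterministic causal controller that satisfies tightened constraints under sensor errors up to $2tr$, for an integer $t\ge1$. We show that it can be replaced by a scenario tree with at most $N^{(\log_2N)^{1/t}}$ trajectories, whatever the horizon. We prove matching lower bounds in the worst case over sample sets. The number of trajectories is exponential in $N$ for tolerated errors in $[r,2r)$, and it is polynomial if and only if the tolerated error is $\Omega(r\log\log N)$.

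For contracting dynamics we obtain a recursively feasible output-feedback MPC that is safe with high probability and needs no common terminal controller. With a long enough horizon, it can attain the cost bound of any such controller with a positive margin, up to a per-step error set by the noise and the sampling tolerance. The results bound the size of the optimization problem, not the time needed to solve it.

**Keywords:** Gaussian processes, dual control, nonlinear predictive control, scenario trees, model falsification

## 1. Introduction

A controller for an uncertain plant can be conservative for two reasons. It may overestimate the set of trajectories that a plan can produce. It may also ignore that the plan will be revised once more is known about the plant. For Gaussian process (GP) models, most work concerns the first problem [2–4]. Prajapat, Köhler, Lahr, Krause and Zeilinger [1] address it by sampling. They draw enough functions from the GP posterior for one to be uniformly close to the true dynamics, impose tightened constraints on every sample, and obtain recursive feasibility by discarding falsified samples.

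The second problem remains. In [1], all samples share one input sequence, and one terminal input must serve all of them. Falsification is used after a measurement arrives, but the plan never anticipates it. The scheme is therefore infeasible on tasks that require finding out which model is right. Later work adds active exploration, starting from a set or a policy that is safe for all models [5, 6].

Planning for future information is the dual control problem [7, 8]. Explicit minimax solutions are known for special linear problems [9, 10]. For constrained systems, the usual tool is a scenario tree [11–14]. Since the tree grows exponentially with the horizon, branching is commonly stopped after a few steps. Other methods design inputs that separate finitely many models [15], branch once the models can be told apart [16], or work with the exponentially many subsets of the model list [17, 18]. We are not aware of a result that determines how many trajectories are needed to compete with all causal controllers.

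In this work we answer that question. The answer depends on a *tolerance factor* $\kappa\ge1$, which is the sensor error that the competing controller tolerates, divided by the prediction radius of the samples. Our contributions are as follows.

**Horizon-independent scenario trees.** We introduce trees that branch only to falsify samples. Every controller with tolerance factor $2t$ can be replaced by such a tree with at most $N^p$ trajectories, provided $p^t\ge\log_2N$. For instance, $N^2$ trajectories suffice with $\kappa=6$ for the 70 samples of the pendulum experiment in [1], and with $\kappa=10$ for the $2\times10^7$ samples of the car experiment. (Sections 3 and 4.1)

**Matching lower bounds.** We bound from below the number of input sequences generated by *any* controller that is safe for all samples. In the worst case over plants and sample sets, this gives the following picture. (Section 4.3)

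| Tolerance factor | Number of trajectories |
|---|---|
| $1\le\kappa<2$ | $2^{\Theta(N)}$ |
| $2t\le\kappa<2t+1$, fixed integer $t\ge1$ | $\exp\Theta\big((\log N)^{1+1/t}\big)$ |
| $\kappa=\Omega(\log\log N)$ | polynomial in $N$, and only in this regime |

**Closed-loop guarantees.** For contracting dynamics, we build an MPC on these trees. We prove recursive feasibility, high-probability safety and a cumulative cost bound. For long horizons, the problem is feasible whenever some controller with tolerance factor $\kappa$ solves the task with a margin. (Section 5)

The splitting argument in our upper bound is due to Indyk [19], who used it for nearest-neighbor search in $\ell_\infty$. It is related to Seymour's region growing [20]. Andoni, Croitoru and Pătraşcu [21] proved a matching lower bound for nearest-neighbor decision trees. Our lower bound uses a different construction, because a controller may process its measurements freely and only its inputs are counted.

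*Notation:* We write $[m]=\{1,\dots,m\}$. The state space carries an arbitrary norm $\|\cdot\|$ with closed balls $\mathcal B_\rho$ around the origin, and $\mathcal X\ominus\mathcal B_\rho=\{x:x+\mathcal B_\rho\subseteq\mathcal X\}$. For vectors, $\|\cdot\|_\infty$ is the maximum norm. For functions, it is the supremum norm on the constraint set $\mathcal X\times\mathcal U$.

## 2. Problem statement

Consider the system

$$x(k+1)=F_{g^\star}(x(k),u(k))+B_dw(k),\qquad y(k)=Cx(k)+v(k),\tag{1}$$

where $F_g=f+B_dg$. The map $f$, the vector $B_d$, the matrix $C$ and the initial state $x(0)$ are known. The scalar function $g^\star$ is unknown. The disturbances are arbitrary sequences with $|w(k)|\le\bar w$ and $\|v(k)\|_\infty\le\bar v$. The state and input must stay in compact sets $\mathcal X$ and $\mathcal U$. Let $c$ be a constant with $\|Cx\|_\infty\le c\|x\|$ for all $x$. The setting of [1] is $C=I$ and $\bar v=0$.

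**Gaussian process.** Let $\mathcal{GP}(0,\mathsf k)$ be a prior with continuous sample paths, and let $\mathcal{GP}(\mu,\mathsf k_D)$ be its posterior given a fixed, possibly empty, data set. We write $\|\cdot\|_{\mathsf k_D}$ for the norm of the reproducing kernel Hilbert space (RKHS) of $\mathsf k_D$. The small-ball exponent is $\phi(\epsilon)=-\ln\Pr(\|g\|_\infty<\epsilon)$, with $g$ drawn from the prior.

**Assumption 1.** The function $g^\star$ belongs to a known set $\mathcal G$. Every $g\in\mathcal G$ satisfies $\frac12\|g-\mu\|_{\mathsf k_D}^2\le C_D$, and $F_g(\cdot,u)$ is $L$-Lipschitz for all $u\in\mathcal U$.

For example, $\mathcal G$ may consist of all functions that obey a given RKHS norm bound and the Lipschitz bound, and that fit the data within $\bar w$. An explicit $C_D$ is then given in [1, Appendix A.1].

**Lemma 1** ([1, Theorem 1 and Corollary 3]). *Under Assumption 1, let $N\ge e^{C_D+\phi(\epsilon/2)}\ln(1/\delta)$. With probability at least $1-\delta$, one of $N$ independent posterior draws lies within $\epsilon/2$ of $g^\star$ in the supremum norm.*

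We replace each draw by an element of $\mathcal G$ within $\epsilon/2$ of it if one exists, and by any element of $\mathcal G$ otherwise. The resulting functions $g^1,\dots,g^N\in\mathcal G$ are the *samples*. With probability at least $1-\delta$,

$$\|g^{n^\star}-g^\star\|_\infty\le\epsilon\quad\text{for some }n^\star\in[N].\tag{2}$$

Randomness enters only through (2), so the results also apply to any deterministic list of models in $\mathcal G$ that satisfies it.

Fix nonnegative tube radii $\rho_k$ and prediction radii $r_k$ with

$$\rho_{k+1}\ge L\rho_k+\|B_d\|(\epsilon+\bar w),\qquad r_k=c\rho_k+\bar v.\tag{3}$$

The smallest choice gives the radii of the reachable set in [1, Theorem 2]. They are bounded if $L<1$, and grow with $k$ otherwise.

**Controllers.** A *controller* $\pi$ is any sequence of maps $u(k)=\pi_k(y(1),\dots,y(k))\in\mathcal U$. It may be discontinuous, have unlimited memory, and probe the plant.

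**Definition 1.** Let $\kappa\ge1$. A *$\kappa$-trajectory* of $\pi$ for a model $g$ is a sequence with $x_0=x(0)$ and

$$x_{k+1}=F_g(x_k,u_k),\qquad u_k=\pi_k(\hat y_1,\dots,\hat y_k),$$

for some vectors $\hat y_k$ with $\|\hat y_k-Cx_k\|_\infty\le\kappa r_k$. The controller is *$\kappa$-safe up to $H\le\infty$* if all its $\kappa$-trajectories, for all $g\in\mathcal G$, satisfy $x_k\in\mathcal X\ominus\mathcal B_{\rho_k}$ for $k\le H$.

When no horizon is mentioned, $H=\infty$.

**Objective.** We seek a class of plans whose safety is certified by few simulated trajectories, and which contains a counterpart of every $\kappa$-safe controller.

## 3. Falsification trees

Our plans consist of fixed inputs and threshold tests on the measurement. Each outcome of a test rules out some samples, and the later inputs need to be safe only for the others.

**Definition 2.** A *falsification tree* is an infinite rooted tree with two kinds of nodes.

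- An *input node* carries an input in $\mathcal U$ and has one child.
- A *test node* carries an output coordinate $j$ and a threshold $\theta$. It has a lower and an upper child.

The root is an input node, and there are finitely many test nodes. The *time* of a node is the number of input nodes strictly above it.

Each node has a set $S$ of samples. For $n\in S$, let $x_k^n$ be the noise-free state of model $g^n$ under the inputs above the node, where $k$ is the time of the node. The root has $S=[N]$, and an input node passes its set to its child. A test node of time $k$ passes the sets

$$S^-=\{n\in S:a^n\le\theta+r_k\},\qquad S^+=\{n\in S:a^n>\theta-r_k\}\tag{4}$$

to its lower and upper child, where $a^n=(Cx_k^n)_j$. Both sets must be nonempty.

Note that $S^-\cup S^+=S$, and that samples near the threshold go to both children. A test with an empty side could be deleted together with that side, without changing any other set.

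A *branch* $b$ is an infinite path from the root. It has an input sequence $u_k^b$ and a final sample set $S_b$. A *scenario* is a pair $(b,n)$ with $n\in S_b$, and its states are denoted by $x_k^{b,n}$. The *width* of the tree is its number of scenarios, $\sum_b|S_b|$. The tree is *safe up to $H$* if

$$x_k^{b,n}\in\mathcal X\ominus\mathcal B_{\rho_k}\quad\text{for all scenarios }(b,n)\text{ and all }k\le H.\tag{5}$$

For a tree of width $W$, checking (5) takes at most $WH$ model evaluations. A shared input sequence is a tree without tests, and it has width $N$.

A tree is executed by walking down from the root. At an input node, its input is applied. At a test node of time $k$, the walk moves to the lower child if $y_j(k)\le\theta$, and to the upper child otherwise.

**Lemma 2.** *Let Assumption 1 and (2) hold. If a tree that is safe up to $H$ is executed on (1), then $x(k)\in\mathcal X$ for all $k\le H$. Every visited node of time $k\le H$ contains $n^\star$, and $\|x(k)-x_k^{n^\star}\|\le\rho_k$.*

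*Proof.* Suppose that the first visited node of time $k$ contains $n^\star$ and that $\|x(k)-x_k^{n^\star}\|\le\rho_k$. This holds for $k=0$. Since $S^-\cup S^+=S$, the sample $n^\star$ belongs to some branch through this node. Hence (5) gives $x(k)\in\mathcal X$.

We also have $\|y(k)-Cx_k^{n^\star}\|_\infty\le r_k$. By (4), the child selected at each test of time $k$ therefore contains $n^\star$. Finally, since $(x(k),u(k))\in\mathcal X\times\mathcal U$,

$$\begin{aligned}\|x(k+1)-x_{k+1}^{n^\star}\|&\le\|F_{g^{n^\star}}(x(k),u(k))-F_{g^{n^\star}}(x_k^{n^\star},u(k))\|+\|B_d\|(\epsilon+\bar w)\\&\le L\rho_k+\|B_d\|(\epsilon+\bar w)\le\rho_{k+1}.\end{aligned}\tag{6}$$

The claim follows by induction. ∎

The lemma holds for all safe trees at once, so the tree may be optimized after the samples have been drawn.

## 4. Finitely many scenarios to match every controller

We now turn to the main question.

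> *How wide must a falsification tree be in order to do as well as an arbitrary controller?*

Section 4.1 gives an upper bound, Section 4.2 evaluates it for common kernels, and Section 4.3 shows that it is tight.

### 4.1 Scenario complexity

Let $N\ge2$. We consider two choices of a tolerance factor $\kappa$ and a function $\Phi$:

$$\begin{aligned}&\text{(i)}&&\kappa=1,&&\Phi(s)=2^{s-1};\\&\text{(ii)}&&\kappa=2t,&&\Phi(s)=s^p,\quad\text{with an integer }t\ge1\text{ and a real }p\ge1\text{ such that }p^t\ge\log_2N.\end{aligned}\tag{7}$$

Each test duplicates the samples near its threshold. The next lemma shows that widely spread predictions always admit a test that duplicates few samples, relative to the number it separates. Case (ii) is Indyk's argument [19].

**Lemma 3.** *Let $\kappa$ and $\Phi$ be as in (7), and let $r\ge0$. Let $S\subseteq[N]$, and let the real numbers $(a^n)_{n\in S}$ satisfy $\max_na^n-\min_na^n>2\kappa r$. Then there is a threshold $\theta$ for which the sets in (4), with $r_k=r$, are nonempty proper subsets of $S$ and*

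$$\Phi(|S^-|)+\Phi(|S^+|)\le\Phi(|S|).\tag{8}$$

*Proof.* Let $s=|S|$ and $a=\min_na^n$. For $i=0,\dots,\kappa$, let $P_i$ be the fraction of $n\in S$ with $a^n\le a+2ir$. Then

$$1/s\le P_0\le\dots\le P_\kappa\le1-1/s.$$

For $i\in[\kappa]$, the threshold $\theta_i=a+(2i-1)r$ gives $|S^-|=sP_i$ and $|S^+|=s(1-P_{i-1})$. Both numbers lie in $[1,s-1]$. This proves case (i), since $2\Phi(s-1)=\Phi(s)$.

In case (ii), suppose that (8) fails for every $\theta_i$. Then $P_i^p+(1-P_{i-1})^p>1$ for all $i\in[2t]$. Since $z^p\le z$ on $[0,1]$, this implies

$$P_{i-1}<P_i^p\qquad\text{and}\qquad1-P_i<(1-P_{i-1})^p.$$

If $P_t\le1/2$, iterating the first inequality gives $P_0<2^{-p^t}\le1/N$. If $P_t>1/2$, iterating the second gives $1-P_{2t}<2^{-p^t}\le1/N$. Both are impossible, because $P_0$ and $1-P_{2t}$ are at least $1/s\ge1/N$. ∎

**Theorem 1** (Scenario complexity). *Let $\kappa$ and $\Phi$ be as in (7). For any samples and any controller $\pi$, there is a falsification tree of width at most $\Phi(N)$ in which every scenario $(b,n)$ is a $\kappa$-trajectory of $\pi$ for $g^n$.*

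*In particular, let Assumption 1 hold, let the samples be obtained from Lemma 1, and let $\pi$ be $\kappa$-safe up to $H\le\infty$. Then the tree is safe up to $H$, and with probability at least $1-\delta$ it keeps system (1) within the constraints up to $H$.*

*Proof.* We build the tree one time step after another. Each input node of time $k\ge1$ receives a fictitious measurement $\hat y_k$. The root carries the input $\pi_0$.

Consider a new node of time $k\ge1$ with sample set $S$. The inputs above it are already fixed, so the predictions $Cx_k^n$, $n\in S$, are known. There are two cases.

- If in some coordinate the predictions have range greater than $2\kappa r_k$, make the node a test on that coordinate, with the threshold from Lemma 3. Then treat both children in the same way.
- Otherwise, let $\hat y_k$ be the vector of midpoints of the coordinate ranges. Make the node an input node with input $\pi_k(\hat y_1,\dots,\hat y_k)$, using the fictitious measurements on its path from the root.

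Sample sets shrink strictly at each test. Every path therefore contains at most $N-1$ tests, and the construction defines a falsification tree. Applying (8) at each test gives

$$\sum_b|S_b|\le\sum_b\Phi(|S_b|)\le\Phi(N).$$

Let $(b,n)$ be a scenario. The sample $n$ belongs to every input node of $b$, so $\|\hat y_k-Cx_k^{b,n}\|_\infty\le\kappa r_k$ for all $k\ge1$. Also $u_k^b=\pi_k(\hat y_1,\dots,\hat y_k)$. The scenario is thus a $\kappa$-trajectory. The remaining claims follow from $g^n\in\mathcal G$ and Lemmas 1 and 2. ∎

The bound $\Phi(N)$ depends on the plant only through $N$, and it does not depend on the horizon. Since the scenarios are trajectories of $\pi$, they inherit every property that holds along all its $\kappa$-trajectories, such as reaching a target or meeting a model-dependent cost bound.

**Remark 1** (Unstable plants). Theorem 1 holds for every $L$, but for $L\ge1$ the radii (3) grow, which restricts its use to finite horizons. The construction uses no structure of $\mathcal U$, so the decision at time $H$ may be the choice of a terminal controller from a library. Suppose that $\pi$ is $\kappa$-safe up to $H$. Suppose also that, on each $\kappa$-trajectory for each $g$, it selects a terminal controller that is safe from $x_H+\mathcal B_{\rho_H}$ for all plants within $\epsilon$ of $g$. By Lemma 2, the tree followed by its selected controller is then safe for all time on the event (2). No single terminal controller has to stabilize all samples.

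### 4.2 Scenario complexity rates

As $\epsilon$ decreases, $N$ grows quickly. The required tolerance $\kappa r_k$ nevertheless vanishes in the noise-free case, even for trees barely wider than a shared input sequence.

**Corollary 1.** *Let Assumption 1 hold with $\bar w=\bar v=0$, and let $L<1$ or $H<\infty$. Suppose that, for some $\gamma>0$, a controller keeps every $g\in\mathcal G$ in $\mathcal X\ominus\mathcal B_\gamma$ up to $H$ under all sensor errors of size at most $\gamma$. Use the smallest $N\ge2$ allowed by Lemma 1 and the smallest radii in (3). Let $d$ be the GP input dimension. For all sufficiently small $\epsilon$, there is a tree that is safe up to $H$ and has width at most*

- *$2N$, for the squared exponential kernel and for Matérn kernels with smoothness $\nu>d$;*
- *$N^{1+\eta}$, for any Matérn kernel and any fixed $\eta>0$.*

*Proof.* The radii are $O(\epsilon)$, uniformly in $k\le H$. By Theorem 1, it suffices to show that $t\epsilon\to0$ for the smallest admissible $t$. By [22, Lemmas 3 and 6], $\phi(\epsilon)=O(\log^{1+d}(1/\epsilon))$ for the squared exponential kernel and $\phi(\epsilon)=O(\epsilon^{-d/\nu})$ for Matérn kernels. The same bounds hold for $\log N$.

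For $p=1+1/\log_2N$, we have $N^p=2N$ and $t=O(\log N\log\log N)$. For $p=1+\eta$, we have $t=O(\log\log N)$. In each stated case, $t\epsilon\to0$. ∎

### 4.3 Lower bounds

A controller might hope to do better than Theorem 1 by using more elaborate tests, or by storing information and acting on it later. The next theorem allows both, since it counts only the input sequences that are generated.

**Theorem 2** (Lower bound). *Let $\kappa$, $N$ and $Q$ satisfy one of the following conditions:*

- *(a) $1\le\kappa<2$ and $Q=2^{\lfloor(N-1)/2\rfloor}$;*
- *(b) $1\le\kappa<2t+1$ and $Q=N^{p/2}$, for integers $p,t\ge1$ with $32(p+1)^t\le\log_2N$.*

*Then there is a system (1) with three states, linear $f$, $L=1/2$, $\bar w=0$ and $\bar v=1$, and a list $\mathcal G=\{g^1,\dots,g^N\}$ in the RKHS of a squared exponential kernel, with the following properties for $\epsilon=0$, $\rho_k=0$ and $r_k=1$.*

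1. *A $\kappa$-safe controller exists.*
2. *Every controller that keeps all $N$ models within the constraints under sensor errors of size at most $1$ generates at least $Q$ different input sequences.*

*In particular, every safe falsification tree has width at least $Q$.*

The proof is in Appendix A. For (b), time is divided into nested blocks on $t$ scales. In each block, a few models move away from the others, and many more models can imitate this move through sensor errors. The controller must react on at least one scale. On that scale, it generates many input sequences while learning little about the model.

Let $W^\star(N,\kappa)$ be the least $W$ such that, for every system and every list of $N$ samples, the existence of a $\kappa$-safe controller implies that of a safe tree of width at most $W$.

**Corollary 2.** *As $N\to\infty$:*

1. *$\log W^\star(N,\kappa)=\Theta(N)$ for $1\le\kappa<2$.*
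2. *$\log W^\star(N,\kappa)=\Theta((\log N)^{1+1/t})$ for each fixed integer $t\ge1$ and $2t\le\kappa<2t+1$.*
3. *For a sequence $\kappa_N\ge1$, $W^\star(N,\kappa_N)$ is polynomially bounded if and only if $\kappa_N=\Omega(\log\log N)$.*

*Proof.* A $\kappa$-safe controller is $\kappa'$-safe for $1\le\kappa'\le\kappa$. The upper bounds therefore follow from Theorem 1. Use case (i) for the first claim, and case (ii) with $t=\lfloor\kappa/2\rfloor$ and $p=(\log_2N)^{1/t}$ for the others. This $p$ is bounded if $\kappa_N=\Omega(\log\log N)$.

The first two lower bounds follow from Theorem 2, with $p=\lfloor(\log_2N/32)^{1/t}\rfloor-1$ in part (b). Finally, suppose that $W^\star(N,\kappa_N)\le N^q$ for large $N$. Take an integer $p>2q$ and $t=\lfloor(\kappa_N+1)/2\rfloor$, so that $\kappa_N<2t+1$. Theorem 2(b) then forces $32(p+1)^t>\log_2N$, which gives $\kappa_N=\Omega(\log\log N)$. ∎

These lower bounds are worst-case statements about controllers that protect every sample. They do not exclude narrower trees for a particular kernel and plant.

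## 5. Model predictive control

We now optimize over trees in a receding horizon. Section 5.1 states the problem, Section 5.2 proves the closed-loop guarantees, and Section 5.3 compares the scheme with arbitrary controllers.

**Assumption 2.** The Lipschitz constant satisfies $L<1$. The stage cost $\ell(\cdot,u)$ is $L_\ell$-Lipschitz on $\mathcal X$ for all $u\in\mathcal U$.

Contraction may hold in a weighted norm and after a pre-stabilizing feedback, as in the pendulum example of [1]. We use the constant radii $\rho=\|B_d\|(\epsilon+\bar w)/(1-L)$ and $r=c\rho+\bar v$.

### 5.1 MPC formulation

A tree has *horizon $H$* if all its tests occur at times at most $H$ and, on each branch, the inputs from time $H$ on are periodic with period at most $H$. It is described by its tests and at most $2H$ inputs per branch. The periodic tails are decision variables, and they take the place of a terminal controller.

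Fix a target $\lambda(g)$ for the average cost of each model, and write $\lambda^n=\lambda(g^n)$. At time $k$, the controller stores a set $\mathcal N_k$ of surviving samples. For each of them it stores a nominal state $z^n(k)$ and an accumulated excess cost $R^n(k)$. Keeping the past cost of each model is a device from minimax adaptive control [23]. Initially, $\mathcal N_0=[N]$, $z^n(0)=x(0)$ and $R^n(0)=0$.

Trees at time $k$ have root set $\mathcal N_k$, and sample $n$ starts from $z^n(k)$. The MPC problem is

$$\begin{aligned}\min_{\mathcal T}\quad&\max_{(b,n)}\ \sup_{T\ge0}\Big[R^n(k)+\sum_{i=0}^{T-1}\big(\ell(x_i^{b,n},u_i^b)-\lambda^n\big)\Big]\\\text{s.t.}\quad&\mathcal T\text{ has horizon }H\text{ and width at most }W,\\&x_i^{b,n}\in\mathcal X\ominus\mathcal B_\rho\quad\text{for all scenarios }(b,n)\text{ and all }i\ge0.\end{aligned}\tag{9}$$

The choice of the tree's shape is combinatorial. The constraints range over all $i$, but the proof of Theorem 4 gives sufficient conditions that involve only finitely many steps.

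**Algorithm 1.** Start from a feasible tree $\mathcal T_0$ with finite cost $J_0$. For $k=0,1,\dots$:

1. Apply the root input $u(k)$ of $\mathcal T_k$ and measure $y(k+1)$.
2. For $n\in\mathcal N_k$, set $z^n(k+1)=F_{g^n}(z^n(k),u(k))$ and $R^n(k+1)=R^n(k)+\ell(z^n(k),u(k))-\lambda^n$.
3. Set $\mathcal N_{k+1}=\{n\in\mathcal N_k:\|y(k+1)-Cz^n(k+1)\|_\infty\le r\}$.
4. Follow the tests of time 1 in $\mathcal T_k$, using $y(k+1)$, to an input node. Take the subtree rooted there, restrict its sample sets to $\mathcal N_{k+1}$, and delete each test with an empty side together with that side. This is the *candidate*.
5. Let $\mathcal T_{k+1}$ be any feasible tree for (9) at time $k+1$ whose cost does not exceed that of the candidate.

### 5.2 Closed-loop safety guarantees

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the samples be obtained from Lemma 1. On the event (2), which has probability at least $1-\delta$, every run of Algorithm 1 has the following properties. The candidate is feasible at every step. The closed loop satisfies $x(k)\in\mathcal X$ and $u(k)\in\mathcal U$ for all $k$. For every $T$,*

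$$\sum_{k=0}^{T-1}\ell(x(k),u(k))\le J_0+T\big(\lambda(g^{n^\star})+L_\ell\rho\big).\tag{10}$$

*Proof.* Let $J_k$ be the cost of $\mathcal T_k$. We show by induction that $\mathcal T_k$ is feasible, $J_k\le J_0$, $n^\star\in\mathcal N_k$ and $\|x(k)-z^{n^\star}(k)\|\le\rho$. All four statements hold at $k=0$.

Feasibility at time $k$ gives $z^{n^\star}(k)\in\mathcal X\ominus\mathcal B_\rho$, so $x(k)\in\mathcal X$. Estimate (6) then gives $\|x(k+1)-z^{n^\star}(k+1)\|\le\rho$. Hence Step 3 retains $n^\star$.

By (4), every sample in $\mathcal N_{k+1}$ belongs to the node reached in Step 4. The scenarios of the candidate are therefore distinct scenarios of $\mathcal T_k$, with their first step removed. So the candidate has horizon $H$, has width at most $W$, and satisfies the constraints. By Step 2, the bracket in (9) for the candidate and a given $T$ equals the bracket for $\mathcal T_k$ and $T+1$. Thus $J_{k+1}\le J_k$, which completes the induction.

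Taking the empty sum in (9) at time $T$ gives $R^{n^\star}(T)\le J_T\le J_0$. Together with $\ell(x(k),u(k))\le\ell(z^{n^\star}(k),u(k))+L_\ell\rho$, this proves (10). ∎

### 5.3 Performance relative to arbitrary controllers

Theorem 3 needs an initial tree. We now show that one exists whenever some controller meets the constraints and the targets with a margin.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $\kappa$ and $\Phi$ be as in (7), and let $W\ge\Phi(N)$. Suppose that there are a controller $\pi$ and constants $\gamma>0$ and $R\ge0$ such that every $\kappa$-trajectory of $\pi$, for every $g\in\mathcal G$, stays in $\mathcal X\ominus\mathcal B_{\rho+\gamma}$ and satisfies*

$$\sum_{k=0}^{T-1}\ell(x_k,u_k)\le R+T(\lambda(g)-\gamma)\quad\text{for all }T.\tag{11}$$

*Then, for every realization of the samples and all sufficiently large $H$, Problem (9) at $k=0$ has a feasible tree of cost at most $R$.*

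*Proof.* Take the tree from Theorem 1. We make each branch periodic after its last test, which affects neither the other branches nor the sample sets. Choose $\eta\in(0,\gamma]$ with $L_\ell\eta\le\gamma/2$.

Fix a branch $b$ and omit it from the notation. The tuples $(x_k^n)_{n\in S_b}$ lie in a compact set. Hence there is an infinite set $I$ of times after the last test with $\|x_k^n-x_{k'}^n\|\le(1-L)\eta$ for all $k,k'\in I$ and $n\in S_b$. Define

$$\Sigma^n(T)=\sum_{k=0}^{T-1}\big(\ell(x_k^n,u_k)-\lambda^n+\gamma/2\big).$$

By (11), $\Sigma^n(T)\le R-T\gamma/2$, which tends to $-\infty$. Fix $h\in I$. We can then choose $M\ge1$ with $h+M\in I$ such that

$$\|x_{h+M}^n-x_h^n\|\le(1-L)\eta,\qquad\Sigma^n(h+M)\le\Sigma^n(h)\qquad\text{for all }n\in S_b.\tag{12}$$

From time $h$ on, repeat the inputs $u_h,\dots,u_{h+M-1}$ periodically. Denote the new inputs and states by $\tilde u_k$ and $\tilde x_k^n$. Contraction and (12) give

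$$\|\tilde x_{k+M}^n-\tilde x_k^n\|\le L^{k-h}(1-L)\eta\qquad\text{for }k\ge h.$$

Summing these bounds yields $\|\tilde x_{h+mM+i}^n-x_{h+i}^n\|\le\eta$ for all $m\ge0$ and $0\le i<M$. The new states thus lie in $\mathcal X\ominus\mathcal B_\rho$, and each new stage cost exceeds the corresponding old one by at most $\gamma/2$. For $T=h+mM+i$, it follows that

$$\sum_{k=0}^{T-1}\big(\ell(\tilde x_k^n,\tilde u_k)-\lambda^n\big)\le\Sigma^n(h+i)+m\big(\Sigma^n(h+M)-\Sigma^n(h)\big)\le R.$$

For $T\le h$, the bound $R$ follows directly from (11). There are finitely many branches, so the new tree has horizon $H$ for every $H\ge\max_b(h+M)$. ∎

If Algorithm 1 starts from a tree at least as good as this one, then (10) holds with $R$ in place of $J_0$. The closed loop therefore inherits the transient cost $R$ of the competing controller, including its cost of exploration. It also inherits that controller's average cost bound for a model within $\epsilon$ of the true one, up to $\gamma+L_\ell\rho$. The required horizon is finite, but the proof does not quantify it.

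## 6. Example

A single test can decide feasibility. Consider a plant with two operating modes, $\mathcal U=\{1,2\}$, at most one of which causes overheating:

$$x_1(k+1)=g^\star(u(k))+w(k),\qquad x_2(k+1)=0.9\,x_2(k)+\max\{x_1(k)-0.8,\,0\}.$$

Let $x(0)=0$, $y=x_1$ and $\mathcal X=[-2,2]\times[-0.5,0.5]$. Let $\mathcal G=\{g:g(1)^2+g(2)^2\le1\}$, which is the unit ball of the kernel $\mathbf 1[u=u']$. In the norm $\max\{|x_1|,|x_2|/20\}$, we have $L=0.95$ and $\rho=r=20(\epsilon+\bar w)$. Suppose that the samples include a model with $g(1)\ge0.95$ and one with $g(2)\ge0.95$.

**Shared input.** In any input sequence, some mode has upper frequency at least $1/2$. For the corresponding sample, each use of that mode adds at least $0.15$ to $x_2$. The time average of $x_2$ then has limit superior at least $0.75$, which violates the constraint. A feasible solution of the MPC in [1], continued by its terminal input, would be a single sequence that is safe for all samples forever. That scheme, with these inputs, is thus infeasible for every horizon and every admissible terminal set.

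**One test.** Apply $u(0)=1$. If $y(1)\le0.75$, keep mode 1 forever, and otherwise use mode 2 forever. Let $r\le0.015$.

- On the lower branch, $g(1)\le0.765$, so $x_2$ stays at zero.
- On the upper branch, $g(1)>0.735$ and hence $g(2)<0.68$, so $0\le x_2\le0.2$.

The tightening is at most $0.015$ in $x_1$ and $0.3$ in $x_2$. This tree is therefore safe for all time, and its width is at most $2N$.

## 7. Conclusion

We have shown that anticipating falsification turns a finite set of GP samples into a representation of dual controllers whose width does not grow with the horizon. A tolerance factor of order $\log\log N$ is sufficient for polynomially many scenarios, and it is necessary in the worst case over sample sets. For contracting dynamics, the resulting MPC is safe, is recursively feasible, and for long horizons is competitive with every controller that has this tolerance and a margin.

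The number of samples and the Lipschitz tubes are inherited from [1], so any improvement of the former carries over directly. Two open questions are how to search over trees efficiently, and how to obtain a comparable infinite-horizon result without contraction or a terminal library.

## Appendix A. Lower bound proofs

### A.1 The plant, and part (a)

Let $x=(\tau,\xi,e)$, $x(0)=(1,0,0)$, and

$$\tau_{k+1}=\tau_k/2,\qquad\xi_{k+1}=g(\tau_k),\qquad e_{k+1}=\xi_k-u_k,\qquad y_k=\xi_k+v_k.$$

The squared exponential kernel in $\tau$ is strictly positive definite, and the points $\tau_k$ are distinct. Any finite table of outputs $\xi_k^n$, with $k\ge1$ and $n\in[N]$, is therefore realized by functions $g^n$ in its RKHS. These functions are bounded by some $G$ and are $\Lambda$-Lipschitz for some $\Lambda>0$. In the norm $\max\{2\Lambda|\tau|,|\xi|,|e|/2\}$, every model has Lipschitz constant at most $1/2$.

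Set $\mathcal X=[0,1]\times[-G,G]\times[-\kappa,\kappa]$ and $\mathcal U=[-G-\kappa,G+\kappa]$. The controller with $u_0=0$ and $u_k=y_k$ for $k\ge1$, clipped to $\mathcal U$, is $\kappa$-safe. This proves the first property in Theorem 2.

Call a model *compatible* with a measurement sequence if its outputs differ from the measurements by at most $1$ at every step. Any controller as in the second property satisfies

$$|u_k-\xi_k^n|\le\kappa\quad\text{whenever model }n\text{ is compatible with }y_1,\dots,y_k.\tag{13}$$

By Lemma 2, a safe tree is such a controller. It has one input sequence per branch, so the statement on width follows from the second property. It remains to choose the table.

*Proof of Theorem 2(a).* Let $m=\lfloor(N-1)/2\rfloor$. For each $i\in[m]$ and each sign $\sigma$, take a model that outputs $2\sigma$ at time $i$ and $0$ at the other times in $[m]$. The remaining models output $0$. For any $y\in\{-1,1\}^m$ and $i\in[m]$, the model that outputs $2y_i$ at time $i$ is compatible with $y$. Since $\kappa<2$, (13) forces $u_i$ to have the sign of $y_i$. This gives $2^m$ different input sequences. ∎

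### A.2 One epoch

Fix $p$ and $t$ as in Theorem 2(b). Define

$$q_1=\tfrac14,\qquad K_j=2q_j^{-p},\qquad q_{j+1}=\frac{q_j}{2K_j}=\frac{q_j^{p+1}}4,\qquad j\in[t].$$

The numbers $K_j$ are even integers. A *type* is an element $(\sigma,\alpha)$ of

$$\Omega=\{-1,1\}\times[2K_1]\times\dots\times[2K_t],$$

which carries the uniform probability measure. Since $2|\Omega|=1/q_{t+1}$,

$$\log_2(2|\Omega|)=2\sum_{i=0}^t(p+1)^i\le4(p+1)^t,\qquad\text{so}\qquad2|\Omega|\le N^{1/4}.\tag{14}$$

A *word* of length $j\le t$ is an element of $[K_1]\times\dots\times[K_j]$. An *epoch* has one time step for each word of length $t$, in lexicographic order. The *block* of a word $\beta$ is the interval of steps that have $\beta$ as a prefix. Let $\operatorname{lcp}$ denote the length of the longest common prefix of two sequences.

At step $i$ of the epoch, a model of type $(\sigma,\alpha)$ outputs

$$\sigma\,(2\operatorname{lcp}(\alpha,i)+1).$$

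For a sign $\sigma$ and a word $\beta$, define a measurement sequence over the epoch by

$$Y(\sigma,\beta)_i=2\sigma\operatorname{lcp}(\beta,i).$$

We use three properties of these sequences.

- **(P1)** Let $\beta$ have length $j\ge1$. Let $A(\sigma,\beta)$ be the set of types $(\sigma,\alpha)$ such that $\alpha$ agrees with $\beta$ in the first $j-1$ letters and $\alpha_j>K_j$. This set has measure $q_j$. Its types satisfy $\operatorname{lcp}(\alpha,i)=\min\{\operatorname{lcp}(\beta,i),j-1\}$ at every step, so they are compatible with $Y(\sigma,\beta)$.
- **(P2)** Let $\beta$ have length $t$. The type $(\sigma,\beta)$ is compatible with $Y(\sigma,\beta)$, and it outputs $\sigma(2t+1)$ at step $\beta$.
- **(P3)** Let the word $\beta h$ extend $\beta$ by one letter. Then $Y(\sigma,\beta h)$ and $Y(\sigma,\beta)$ agree outside the block of $\beta h$.

**Lemma 4.** *Let $U(\sigma,\beta)$ be the response of a causal map to $Y(\sigma,\beta)$. Suppose that $\sigma\,U(\sigma,\beta)_\beta>0$ for both signs and all words $\beta$ of length $t$. Then, for some $j\in[t]$, there are $q_j^{-p}$ sequences $Y(\sigma,\beta)$ with words of length $j$ whose responses are pairwise different.*

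*Proof.* Call a word $\beta$ *quiet* if $U(1,\beta)$ and $U(-1,\beta)$ agree on the block of $\beta$. The empty word is quiet, because both of its measurement sequences are zero. By hypothesis, no word of length $t$ is quiet. Let $\beta$ be a longest quiet word, and let $j-1$ be its length.

For each $h\in[K_j]$, there is a sign $\sigma$ such that $U(\sigma,\beta h)$ differs from $U(\sigma,\beta)$ on the block of $\beta h$. Otherwise we would have

$$U(1,\beta h)=U(1,\beta)=U(-1,\beta)=U(-1,\beta h)$$

on that block, and $\beta h$ would be quiet. One sign $\sigma$ works for at least $K_j/2=q_j^{-p}$ letters.

Let $h<h'$ be two of these letters. By (P3), $Y(\sigma,\beta h')$ agrees with $Y(\sigma,\beta)$ up to the end of the block of $\beta h$. By causality, $U(\sigma,\beta h')$ agrees with $U(\sigma,\beta)$ on that block. It therefore differs from $U(\sigma,\beta h)$. ∎

### A.3 Many epochs

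*Proof of Theorem 2(b).* Concatenate $s=\lceil\log_2N\rceil$ epochs. A model has one type for each epoch, so it is a point of $\Omega^s$.

*Choice of the models.* A *cylinder* is a product of $s$ factors, each of which is $\Omega$, a single type, or a set $A(\sigma,\beta)$. Different sets $A(\sigma,\beta)$ are disjoint. Hence each factor has at most $2|\Omega|+1\le N$ possible values, and there are at most $N^s$ cylinders.

Draw $N$ models independently and uniformly from $\Omega^s$. A given cylinder of measure at least $N^{-3/4}$ contains none of them with probability at most $\exp(-N^{1/4})$. The hypothesis implies $N\ge2^{64}$, so $N^s\exp(-N^{1/4})<1$. We can therefore fix $N$ models such that

$$\text{every cylinder of measure at least }N^{-3/4}\text{ contains a model.}\tag{15}$$

*Histories.* Fix a controller that satisfies (13). A *history* is a measurement sequence $Y(\sigma_1,\beta_1),\dots,Y(\sigma_l,\beta_l)$ over the first $l$ epochs, with nonempty words. Its *mass* is the measure of the cylinder

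$$A(\sigma_1,\beta_1)\times\dots\times A(\sigma_l,\beta_l)\times\Omega^{s-l}.$$

By (P1), every model in this cylinder is compatible with the history.

Consider a history of mass $m>N^{-1/2}$. Since $m\le4^{-l}$, we have $l<s$. Replacing factor $l+1$ of its cylinder by any single type leaves measure at least $N^{-3/4}$, by (14). By (15), every type thus occurs in epoch $l+1$ among the models compatible with the history.

It follows from (P2), (13) and $\kappa<2t+1$ that the controller's response in epoch $l+1$ satisfies the hypothesis of Lemma 4. For some $j$, the history therefore has $q_j^{-p}$ extensions with pairwise different input sequences. Each of them has mass $mq_j\ge m/|\Omega|>N^{-3/4}$.

*Counting.* Start from the empty history. Repeatedly replace a history of mass greater than $N^{-1/2}$ by these extensions. The procedure ends, because histories have at most $s$ epochs. Since $q_j^{-p}(mq_j)^p=m^p$, the sum of the $p$-th powers of the masses stays equal to $1$.

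Every final history has mass at most $N^{-1/2}$, so there are at least $N^{p/2}$ of them. Each has mass greater than $N^{-3/4}$. By (15), each is therefore produced by some model with admissible sensor errors. Two different final histories lead to different inputs in the first epoch in which they differ. The controller thus generates at least $N^{p/2}$ input sequences. ∎
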